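# Two Blocklengths and a Coin: Sharp Guarantees for the Exponential Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates using a finite codebook of blocklengths $n_1<\dots<n_K$ with error probabilities $\epsilon_1>\dots>\epsilon_K$. Errors are independent, and the cost is the time average of $e^{\alpha\Delta(t)}$, where $\Delta(t)$ is the Age of Information (AoI). We assume that some constant blocklength has finite cost. How much is lost by choosing every blocklength with an independent toss of one biased coin? We prove that the best coin between two blocklengths is within a factor $4/e$ of the best deterministic open-loop schedule on the whole codebook. If $\epsilon_1e^{\alpha n_1}\le1$, the factor improves to $4-2\sqrt2$. Under the same condition, the coin is within a factor $4$ of every policy with instantaneous acknowledgments. All three constants are sharp, and $4$ is also the exact worst-case gain of feedback over the optimal open-loop schedule. Without the condition, that gain is unbounded. A constant blocklength admits no constant-factor guarantee. Given the cost $U$ of the best constant blocklength, we determine the exact infimum of the optimal open-loop cost over all codebooks. It is asymptotic to $(1+\sqrt2)\sqrt{U\ln U}$ as $U\to\infty$.

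**Index Terms:** Age of Information, blocklength selection, open-loop scheduling, randomized policies, value of feedback.

## I. Introduction

The AoI is the time since the newest update held by a receiver was generated [1], [2]. When the updates describe an unstable plant, the estimation error grows exponentially with the age, which leads to the average exponential AoI as a design criterion [2], [3]. This criterion is sensitive to the blocklength. Short blocks produce long runs of failures, while long blocks are already old when they arrive.

Work on this trade-off differs in what the transmitter may adapt. One approach optimizes a single blocklength, as in [4]. Another uses acknowledgments to select the rate from the current age. For two rates and the average AoI, Yao, Bedewy and Shroff [5] proved that a threshold policy is optimal.

Wegener and Jorswieck [6] recently found that varying the blocklength can help even without acknowledgments. In one of their examples, a periodic schedule lowers the average exponential AoI from about 60 to about 48. They give sufficient conditions for a constant schedule to be optimal. To certify that it is not, they use stationary randomized policies, which draw the blocklengths independently from a fixed distribution.

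We ask how good these randomized policies are in their own right. There is reason to expect them to be poor, since independent draws create long runs of unreliable blocks and the penalty for such runs is exponential. Nevertheless, their loss against the best schedule is bounded by a small absolute constant.

Guarantees for randomized AoI policies are known in multi-user scheduling with a linear penalty [7], and cyclic multi-source schedules with packet errors are studied in [8]. Optimal switching between two scalar variance recursions is analyzed in [9]. We know of no earlier sharp comparison between the policy classes of [6] for the exponential AoI. We prove the following, for independent errors and codebooks in which some constant blocklength has finite cost.

- An optimal stationary randomized policy needs at most two blocklengths. An explicit deterministic schedule on these two does at least as well.
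- The randomized policy is within $4/e\approx1.472$ of the best deterministic schedule. It is within $4-2\sqrt2\approx1.172$ if $\epsilon_1e^{\alpha n_1}\le1$. Both constants are sharp.
- If $\epsilon_1e^{\alpha n_1}\le1$, feedback improves on the best randomized policy, and on the best schedule, by at most a sharp factor of $4$. Otherwise, the open-loop cost can be nearly the square of the feedback cost.
- We find the exact largest gain of scheduling over the best constant blocklength, given the cost of the latter and a lower limit on the blocklengths.

Section II fixes the model, and Section III solves the randomized problem. Sections IV, V and VI treat deterministic schedules, feedback and constant blocklengths. Section VII evaluates two examples, and Section VIII concludes. The proofs are in the appendices.

*Notation:* We write $x^+=\max\{x,0\}$. For weights $\xi_j$ on the codebook, $\langle x\rangle=\sum_j\xi_jx_j$.

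## II. System Model

We use the model of [6]. A codebook is a finite set $\mathcal C=\{(n_j,\epsilon_j)\}_{j=1}^K$ with real blocklengths $0<n_1<\dots<n_K$ and $1>\epsilon_1>\dots>\epsilon_K\ge0$. Fresh updates are sent back to back, without idling or preemption. Transmission $i$ has length $a_i$. If $a_i=n_j$, it fails with probability $\epsilon_j$, independently of the past.

The age starts at $\Delta(0)=n_1$, grows at unit rate, and drops to $a_i$ at the end of a successful transmission. The cost of a policy $\pi$ is
$$
\Delta_{\exp}(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Te^{\alpha\Delta(t)}\,dt,\qquad \alpha>0 .
$$
We measure time in units of $1/\alpha$, so that **$\alpha=1$ from now on**. The infimum of the cost is denoted by

- $\Delta_C$ for constant schedules;
- $\Delta_R$ for stationary randomized policies;
- $\Delta_D$ for deterministic schedules, that is, arbitrary fixed sequences $(a_i)$;
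- $\Delta_F$ for feedback policies, which may randomize and know all earlier outcomes.

Define
$$
g(n)=e^n-1,\qquad g_j=g(n_j),\qquad \rho_j=\epsilon_je^{n_j},\qquad q_j=1-\rho_j .
$$
The ratio $g(n)/n$ is increasing and exceeds one. Entry $j$ is *stable* if $\rho_j<1$, and we then put $\mu_j=g_j/q_j$. Using entry $j$ alone costs $g_j(1+\mu_j)/n_j$ if it is stable, and has infinite cost otherwise. **Every codebook is assumed to contain a stable entry.** Other entries may have $q_j\le0$.

Let $X_i$ be the age at the start of transmission $i$. For a deterministic schedule, put $u_i=\mathbb E[e^{X_i}]-1$. The recursion of [6, App. H] becomes
$$
u_{i+1}=g(a_i)+\rho(a_i)u_i,\qquad
\Delta_{\exp}=\limsup_{L\to\infty}\frac{\sum_{i<L}g(a_i)(1+u_i)}{\sum_{i<L}a_i},
\tag{1}
$$
where $\rho(n_j)=\rho_j$. We use the following version of the standard average-cost verification argument [10], proved in Appendix A.

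**Lemma 1.** *(a) For any schedule, the cost in (1) is the same for all $u_0>0$.*

*(b) Let $I\subset(0,\infty)$ be an interval that every map $u\mapsto g_j+\rho_ju$ sends into itself. Let $h:I\to\mathbb R$ be bounded above on bounded sets. If*
$$
g_j(1+u)-\lambda n_j+h(g_j+\rho_ju)-h(u)\ge0
\tag{2}
$$
*for all $j$ and all $u\in I$, then $\Delta_D\ge\lambda$.*

## III. Optimal Stationary Randomized Policies

For $K=2$, the optimal distribution is found in [6, Lemmas 6 and 7]. For general $K$ we need a dual description.

**Theorem 1.** *For every codebook,*
$$
\Delta_R=\max_{c>0}\ \min_{1\le j\le K}\frac{(1+2c)g_j-c^2q_j}{n_j}.
\tag{3}
$$
*An optimal distribution exists, and $c=\langle g\rangle/\langle q\rangle$ evaluated at this distribution is a maximizer. For this $c$, the minimum is attained by entries $j_+,j_-$, possibly equal, with*
$$
g_{j_+}-cq_{j_+}\ \ge\ 0\ \ge\ g_{j_-}-cq_{j_-}.
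$$
*A coin between these two entries achieves $\Delta_R$. The schedule that uses $j_+$ when $u_i\le c$ and $j_-$ otherwise costs at most $\Delta_R$. Consequently,*
$$
\Delta_F\le\Delta_D\le\Delta_R\le\Delta_C .
$$

Appendix B contains the proof. The last schedule is open-loop, because $u_i$ is computed from (1) without observing any outcome. It is one step of policy improvement [10] applied to the coin. For two stable entries, the existence of a deterministic schedule matching the coin was shown in the proof of [6, Thm. 9] by a martingale argument.

## IV. Comparison with Deterministic Schedules

A schedule can use all $K$ entries and can space its reliable blocks evenly. Our main result determines the most that these two advantages can achieve.

**Theorem 2.** *(i) For every codebook,*
$$
\Delta_R\le\frac4e\,\Delta_D .
$$
*(ii) If $\rho_1\le1$, then*
$$
\Delta_R\le(4-2\sqrt2)\,\Delta_D .
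$$
*Neither constant can be reduced, even for $K=2$. In (ii), this remains true when both entries are stable.*

The proof, in Appendix C, starts from (3), which bounds the reliability of every entry. After a change of coordinates, the left side of (2) has a concave lower bound, and the relevant entries lie in a triangle. It then suffices to check three vertices, whatever the size of the codebook. A logarithmic $h$ gives (i), and a truncated quadratic gives (ii).

The explicit schedule of Theorem 1 inherits both guarantees. We do not claim that they are sharp for that schedule.

## V. Comparison with Feedback Policies

Let $\mu_*$ be the smallest $\mu_j$ among the stable entries, and put
$$
\Lambda=\frac{g_1}{n_1}(1+\mu_*).
$$

**Theorem 3.** *For every codebook, $\Delta_F\ge\Lambda$. Moreover:*

*(i) If $\rho_1\le1$, then*
$$
\Lambda\le\Delta_F\le\Delta_D\le\Delta_R\le4\Lambda .
$$
*Over these codebooks, the suprema of $\Delta_D/\Delta_F$ and $\Delta_R/\Delta_F$ both equal $4$. They are approached with two stable entries.*

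*(ii) With no condition on $\rho_1$,*
$$
\Delta_D\le\Delta_C\le\frac{\Delta_F(\Delta_F-1)}{\ln\Delta_F}.
$$
*There is a sequence of two-entry codebooks with $\rho_1\downarrow1$, $\Delta_F\to\infty$ and $\Delta_D=\Theta(\Delta_F^2/\ln\Delta_F)$.*

We prove this in Appendix D. By (ii), the condition $\rho_1\le1$ cannot be relaxed to $\rho_1\le1+\eta$ for any $\eta>0$, even if $4$ is replaced by a larger constant.

## VI. The Largest Gain over a Constant Blocklength

Theorems 2 and 3 use two blocklengths. We now determine what can be lost by using only one.

For $U>1$, let $N>0$ be the unique solution of $e^N(e^N-1)/N=U$. Thus an error-free block of length $N$, used alone, costs $U$. For $0<n\le N$, define
$$
\mu(n)=\frac{Un}{g(n)}-1,\qquad q(n)=\frac{g(n)}{\mu(n)} .
\tag{4}
$$
An entry of length $n$ with $1-\rho=q(n)$ also costs exactly $U$ when used alone.

**Theorem 4.** *Fix $U>1$ and $0<\ell<N$. Among codebooks with $\Delta_C=U$ and $n_1\ge\ell$, the minimum of $\Delta_D$ is*
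$$
\Phi(U,\ell)=U-\max_{k\in\{1,2,\dots\}}
\frac{(\mu(\ell)-\mu(N))^2\,\bigl[1-(1-q(\ell))^k\bigr]}{N+k\ell}.
\tag{5}
$$
*It is attained by the codebook $\{(\ell,(1-q(\ell))e^{-\ell}),(N,0)\}$, with a period of $k$ short blocks and one long block, where $k$ maximizes (5).*

*Among all codebooks with $\Delta_C=U$, the infimum of $\Delta_D$ is*
$$
\Phi(U)=U-\frac{(U-e^N)^2}{(U-1)w},
\qquad\text{where } w>1,\quad w-1-\ln w=\frac N{U-1}.
\tag{6}
$$
*As $U\to\infty$, we have $\Phi(U)\sim(1+\sqrt2)\sqrt{U\ln U}$.*

The proof is in Appendix E. It builds on the replacement argument of [6], where one transmission is exchanged for another. Here, a block of intermediate length is deleted, lengthened to $N$, or split into several shortest blocks.

## VII. Numerical Examples

Both examples are direct evaluations of the formulas in this paper.

The example of [6] has $\alpha=0.02$ and entries $(50,0.35)$ and $(121,0.02)$. In our units, the blocklengths are $1$ and $2.42$. We obtain $\Delta_C\approx60.2$ and $\Delta_R\approx49.5$, with $c\approx19.0$. Theorem 2 gives $\Delta_D\ge42.2$, and (5) with $\ell=1$ gives $\Delta_D\ge44.4$. The cost of about 48 reported in [6] is therefore within 10% of the optimum. By Theorem 3, no feedback policy costs less than $24.4$.

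The codebook $\{(1,e^{-1}),(10,0)\}$ has $\rho_1=1$ and separates the policy classes more strongly.

| $\Delta_C$ | $\Delta_R$ | $\Delta_D$ | $\Delta_F$ |
|---|---|---|---|
| $4.85\cdot10^7$ | $1.51\cdot10^5$ | $1.29\cdot10^5$ | $3.8\cdot10^4$ |

To the displayed precision, $\Delta_D$ is determined by Theorem 2(ii) and the schedule with $18128$ short blocks per long block. The value of $\Delta_F$ is determined by $\Lambda$ and by (13) below with $k=20$. The coin gains a factor of about 320 over the best constant blocklength. Optimal ordering and feedback together gain a further factor of only about 4.

## VIII. Conclusion

Under the exponential AoI, a second blocklength can reduce the cost to roughly its square root. Once the right two blocklengths are mixed at random, further entries and careful ordering gain at most $4/e$. If the shortest entry satisfies $\epsilon_1e^{\alpha n_1}\le1$, they gain at most $4-2\sqrt2$, and even feedback gains at most $4$. The proofs use independent errors and a single exponent $\alpha$. They do not cover channels with memory or penalties that are sums of exponentials.

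## Appendix A: Proof of Lemma 1

(a) Let $P_i=\prod_{r<i}\rho(a_r)$. Two trajectories of (1) differ by a constant multiple of $P_i$. If some $P_i$ vanishes, they eventually coincide. Otherwise,
$$
\frac{u_i}{P_i}=u_0+\sum_{r<i}\frac{g(a_r)}{P_{r+1}} .
$$
If this series diverges, the ratio of the two trajectories tends to one, so their costs agree. If it converges, then $P_i\to\infty$. In that case $u_i\ge u_0P_i\to\infty$, and both costs are infinite.

(b) By (a), we may start in $I$. Summing (2) gives
$$
\sum_{i<L}\bigl[g(a_i)(1+u_i)-\lambda a_i\bigr]\ge h(u_0)-h(u_L).
$$
If the schedule has finite cost, then $(u_L)$ has a bounded subsequence. Divide by $\sum_{i<L}a_i$ and pass to the limit along it. ∎

## Appendix B: Proof of Theorem 1

Consider a policy that restarts after every success. Let $Y$ be the time between successes and $S$ the length of the successful block. The renewal-reward calculation of [6, Lemma 6] gives
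$$
\Delta_{\exp}=\frac{\mathbb E[e^S]\,(\mathbb E[e^Y]-1)}{\mathbb E[Y]},
\tag{7}
$$
because each interval is independent of the block that ended the preceding one.

For independent draws from $\xi$, we have
$$
\mathbb E[e^S]=\frac{\langle g+q\rangle}{\langle1-\epsilon\rangle},\qquad
\mathbb E[Y]=\frac{\langle n\rangle}{\langle1-\epsilon\rangle},\qquad
\mathbb E[e^Y]=\langle g+q\rangle\sum_{i\ge0}\langle\rho\rangle^i .
$$
The cost is thus infinite if $\langle q\rangle\le0$. Otherwise it equals
$$
\frac{\langle g\rangle}{\langle n\rangle}\left(1+\frac{\langle g\rangle}{\langle q\rangle}\right).
\tag{8}
$$
Since $\langle g\rangle^2/\langle q\rangle\ge2c\langle g\rangle-c^2\langle q\rangle$ for every $c$, the inequality "$\ge$" in (3) follows.

Expression (8) diverges as $\langle q\rangle\downarrow0$, so it has a minimizer $\xi^*$. The homogeneous function
$$
\xi\longmapsto\langle g\rangle+\frac{\langle g\rangle^2}{\langle q\rangle}-\Delta_R\langle n\rangle
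$$
is nonnegative on the cone $\{\xi\ge0:\langle q\rangle>0\}$ and vanishes at $\xi^*$. Let $c=\langle g\rangle/\langle q\rangle$ at $\xi^*$. Taking partial derivatives gives
$$
(1+2c)g_j-c^2q_j\ge\Delta_Rn_j\qquad\text{for all }j,
\tag{9}
$$
with equality on the support of $\xi^*$. This proves (3).

As $\langle g-cq\rangle=0$, the support contains entries $j_\pm$ with the stated signs. Some mixture of these two also has $\langle g-cq\rangle=0$, and hence $\langle q\rangle>0$. Averaging the equalities in (9) gives $(1+c)\langle g\rangle=\Delta_R\langle n\rangle$. By (8), this mixture is optimal.

Finally, let $j\in\{j_+,j_-\}$ and $u'=g_j+\rho_ju$. Equality in (9) yields
$$
g_j(1+u)-\Delta_Rn_j+c(u'-u)=(g_j-cq_j)(u-c).
$$
The stated schedule makes the right side nonpositive at every step. Therefore $\sum_{i<L}[g(a_i)(1+u_i)-\Delta_Ra_i]\le cu_0$ for all $L$, and its cost is at most $\Delta_R$. ∎

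## Appendix C: Proof of Theorem 2

### 1) Reduction to a triangle

Take $c$ from Theorem 1, and define for $z\ge0$
$$
\tau(z)=\Delta_R\ln(1+z)-z,\qquad Q(z)=\frac{2cz-\tau(z)}{c^2}.
$$
Then $\tau(g_j)=\Delta_Rn_j-g_j$, and (9) says that $q_j\le Q(g_j)$.

The function $Q$ is convex, vanishes at zero and tends to infinity. Hence $Q(M)=1$ for a unique $M>0$. Every entry satisfies
$$
q_j\le g_j/M .
\tag{10}
$$
For $g_j\le M$ this follows from convexity, and for $g_j>M$ from $q_j\le1$.

By (10), the interval $I=[M,\infty)$ is invariant under all entries, and $c=\langle g\rangle/\langle q\rangle\ge M$. By (8), $\Delta_R>1+c\ge1+M$. So the concave function $\tau$ is strictly increasing on $[0,M]$. Put
$$
m=\frac Mc,\qquad \kappa=\frac{\tau(M)}{c^2}=2m-1\in(0,1].
$$

Let $0<\gamma\le1$, and let $H$ be concave and nondecreasing on $(0,\infty)$. We will apply Lemma 1 with $\lambda=\gamma\Delta_R$ and $h(u)=c^2H(u/c)$. For fixed $s=u/c\ge m$, define
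$$
F(y,t)=ys-\gamma t+H\bigl(y+(1-2y+t)s\bigr)-H(s).
$$
This function is jointly concave in $(y,t)$, and $F(0,0)=0$.

Give entry $j$ the coordinates $y=g_j/c$ and $t=\tau(g_j)/c^2$. Then
$$
g_j(1+u)-\lambda n_j=(1-\gamma)g_j+c^2(ys-\gamma t).
\tag{11}
$$

*Entries with $g_j\le M$.* Here $\rho_j\ge1-Q(g_j)=1-2y+t\ge0$. By (11) and the monotonicity of $H$, the left side of (2) is at least $c^2F(y,t)$. Concavity and monotonicity of $\tau$ give $\kappa y/m\le t\le\kappa$. Thus $(y,t)$ lies in the triangle with vertices
$$
(0,0),\qquad(0,\kappa),\qquad(m,\kappa).
$$
The argument of $H$ is positive on this triangle, since its values at the vertices are $s$, $(1+\kappa)s$ and $m$.

If $\rho_1\le1$, then $Q(g_1)\ge0$. Convexity and $Q(0)=0$ imply $Q(g_j)\ge0$ for all $j$, that is, $t\le2y$. The vertex $(0,\kappa)$ can then be replaced by $(\kappa/2,\kappa)$.

*Entries with $g_j>M$.* Now $y>m$, and concavity gives $t\le\kappa y/m$. Also $ms\ge m^2\ge\kappa$. Hence
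$$
ys-\gamma t\ge\frac ym(ms-\gamma\kappa)\ge ms-\gamma\kappa .
$$
The next state is at least $M$, so the left side of (2) is at least $c^2F(m,\kappa)$.

It therefore suffices to show that $F\ge0$ at the two nonzero vertices of the appropriate triangle.

### 2) The bound in (i)

Take $\gamma=e/4$ and $H(s)=A\ln s$, where $A=\gamma\kappa/\ln(1+\kappa)$. Then $F(0,\kappa)=0$. At the other vertex,
$$
F(m,\kappa)=ms+A\ln(m/s)-A\ln(1+\kappa).
$$
Over $s>0$, this is smallest at $s=A/m$. Using $m=(1+\kappa)/2$, we get
$$
F(m,\kappa)\ge A\ln\frac{em^2}{A(1+\kappa)}
=A\ln\frac{(1+\kappa)\ln(1+\kappa)}{\kappa}\ge0 .
$$
Lemma 1 gives $\Delta_D\ge(e/4)\Delta_R$.

### 3) The bound in (ii)

Take
$$
\gamma=\frac{2+\sqrt2}4,\qquad B=2\gamma+\frac\kappa4,\qquad H(s)=-\frac12\bigl((B-s)^+\bigr)^2 .
$$
Since $H'(s)\ge B-s$,
$$
F(\kappa/2,\kappa)\ge\frac{\kappa s}2-\gamma\kappa+\frac\kappa2\Bigl(B-s-\frac\kappa4\Bigr)=0 .
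$$
The function $ms-H(s)$ is smallest at $s=B-m=\sqrt2\gamma-\kappa/4>0$. Therefore
$$
F(m,\kappa)\ge\frac{B^2}2-(B-m)^2-\gamma\kappa
=\frac{\sqrt2}8\kappa-\frac{\kappa^2}{32}>0 .
$$
Lemma 1 gives $\Delta_D\ge\gamma\Delta_R$, and $1/\gamma=4-2\sqrt2$.

### 4) Sharpness

Let $n_1=1$, $n_2=x$ and $\epsilon_2=0$, with $x\to\infty$ through the integers. Consider a period of $k$ short blocks followed by a long one. Every period after the first starts at $u=g_2$ and lasts at least $k$.

For (i), set $\rho_1=1+x^{-2}$. With $c=2g_2/(1+1/x)$, both terms in the minimum in (3) are at least $c^2/x^2$. Thus $\Delta_R\ge(4-o(1))g_2^2/x^2$.

For $k=x^2$, the state stays below $e(g_2+kg_1)$. A period then costs at most
$$
(g_2+kg_1)\bigl(1+e(g_2+kg_1)\bigr)=(e+o(1))g_2^2 .
$$
Hence $\Delta_D\le(e+o(1))g_2^2/x^2$, and $\Delta_R/\Delta_D\to4/e$.

For (ii), set $\rho_1=1-g_2^{-2}$. With $c=2(g_2-xg_1)$, both terms in (3) are at least $2cg_1-4$. Thus $\Delta_R\ge(4-o(1))g_1g_2$.

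After $i$ short blocks, the state is at most $g_2+ig_1$. For $k=\lceil\sqrt2g_2/g_1\rceil$, a period costs at most
$$
kg_1\Bigl(1+g_2+\frac{kg_1}2\Bigr)+g_2(1+g_2+kg_1)=(2+2\sqrt2+o(1))g_2^2 .
$$
Hence $\Delta_D\le(2+\sqrt2+o(1))g_1g_2$, and $\Delta_R/\Delta_D\to4-2\sqrt2$. ∎

## Appendix D: Proof of Theorem 3

### 1) The lower bound

Put $Z_i=e^{X_i}\ge1$. Given the past and the choice of entry $j$, transmission $i$ costs $g_jZ_i$, and $Z_{i+1}-Z_i$ has mean $g_j-q_j(Z_i-1)$. Every entry, stable or not, satisfies $g_j\ge\mu_*q_j$. So
$$
g_jZ_i+\mu_*\bigl[g_j-q_j(Z_i-1)\bigr]\ge g_j(1+\mu_*)\ge\Lambda n_j .
\tag{12}
$$

Sum (12) over the transmissions that start before time $T$, and take expectations. Their number is a bounded stopping time. The last one ends at a time $T'\in[T,T+n_K)$, and we obtain
$$
\mathbb E\int_0^{T'}e^{\Delta(t)}dt+\mu_*\mathbb E\,e^{\Delta(T')}\ge\Lambda T .
$$
On $[T,T']$ the age is at most $\Delta(T)+n_K$. Consequently,
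$$
\mathbb E\int_0^Te^{\Delta(t)}dt\ge\Lambda T-(n_K+\mu_*)e^{n_K}\,\mathbb E\,e^{\Delta(T)} .
$$
If the policy has finite cost, then $\mathbb E\,e^{\Delta(T)}$ is bounded along some sequence $T\to\infty$. Dividing by $T$ along this sequence proves $\Delta_F\ge\Lambda$.

### 2) The upper bounds

Let entry $r$ attain $\mu_*$. If $r=1$, then $\Delta_C=\Lambda$. Otherwise, mix entries $1$ and $r$ so that $\xi_1g_1=\xi_rg_r$. If $q_1\ge0$, then
$$
\frac{\langle g\rangle}{\langle n\rangle}\le\frac{2g_1}{n_1},\qquad
\frac{\langle g\rangle}{\langle q\rangle}\le2\mu_* .
$$
By (8), $\Delta_R\le4\Lambda$, as claimed in (i).

For (ii), let $z=1+\mu_*$. Then $e^{n_r}=1+g_r\le z\le\Delta_F$, and
$$
\Delta_C\le z\,\frac{g_r}{n_r}\le\frac{z(z-1)}{\ln z}\le\frac{\Delta_F(\Delta_F-1)}{\ln\Delta_F}.
$$

### 3) A feedback policy

Let $n_1=1$ and $n_2=x>1$, with entry 2 stable. After each success, try the short block up to $k$ times. If all attempts fail, use the long block until it succeeds. This is a variant of the threshold policies in [5] that counts failures instead of tracking the age. It satisfies
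$$
\mathbb E[e^S]\le e+\epsilon_1^ke^x,\qquad
\mathbb E[Y]\ge\frac{1-\epsilon_1^k}{1-\epsilon_1},
$$
$$
\mathbb E[e^Y]=e(1-\epsilon_1)\sum_{i<k}\rho_1^i+\rho_1^k(1+\mu_2).
$$
By (7),
$$
\Delta_F\le\frac{(1-\epsilon_1)(e+\epsilon_1^ke^x)}{1-\epsilon_1^k}\,
\max\{1,\rho_1^k\}\,(ek+1+\mu_2).
\tag{13}
$$

### 4) Sharpness in (i)

Fix $x$, set $q_1=\eta^2$ and $q_2=\eta$, and let $\eta\downarrow0$. Taking this limit in (13) and then letting $k\to\infty$ gives
$$
\limsup_{\eta\downarrow0}\eta\Delta_F\le g_1g_2 .
$$

To bound $\Delta_D$, use $h(u)=-(u-2c)^2/2$ on $(0,\infty)$. For an entry with parameters $g$ and $q\in[0,1]$, we have $u'-u=(g-qc)-q(u-c)$. Hence
$$
\begin{aligned}
gu+h(u')-h(u)&=2cg-qc^2+q(u-c)^2-\tfrac12(u'-u)^2\\
&\ge2cg-qc^2-(g-qc)^2 .
\end{aligned}
$$
Choose $c=2(g_2-xg_1)/\eta$. For both entries, the last expression is $2cg_1n_j-O(1)$ as $\eta\downarrow0$. Lemma 1 gives $\Delta_D\ge2cg_1-O(1)$, so
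$$
\liminf_{\eta\downarrow0}\frac{\Delta_D}{\Delta_F}\ge4\Bigl(1-\frac{xg_1}{g_2}\Bigr).
$$
The right side tends to $4$ as $x\to\infty$.

### 5) Sharpness in (ii)

Take $n_1=1$, $\rho_1=e^{1/x}$, $n_2=x$ and $\epsilon_2=0$, with integer $x\to\infty$. The bound $\Delta_F\ge\Lambda$ and (13) with $k=2x$ give $\Delta_F=\Theta(e^x)$.

A schedule with finitely many long blocks has infinite cost. In any other schedule, consider the segment from the end of one long block to the end of the next. If it contains $k$ short blocks, it lasts $x+k$, and its last block alone costs at least
$$
g_2^2e^{k/x}\ge\frac{g_2^2}x\,(x+k).
$$
Thus $\Delta_D\ge g_2^2/x$, which has order $\Delta_F^2/\ln\Delta_F$. ∎

## Appendix E: Proof of Theorem 4

Let $\delta$ be the maximum in (5), and put $\lambda=U-\delta$ and $M=\mu(N)=g(N)$. The function $n/g(n)=\frac n2\coth\frac n2-\frac n2$ is decreasing and convex. Hence $\mu$ is decreasing and convex, $q(n)/n$ is increasing, and $0<q(n)\le q(N)=1$.

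### 1) Improving the codebook

Since $\Delta_C=U$, every entry with $n_j\le N$ has $q_j\le q(n_j)$. Raise $q_j$ to $q(n_j)$ for these entries, and make all longer entries error-free. By (1), no schedule becomes more costly. We also allow the lengths $\ell$ and $N$ with the parameters (4).

A block of length $n\le N$ now satisfies
$$
u'-u=q(n)(\mu(n)-u),\qquad
g(n)(1+u)-\lambda n=\delta n-\mu(n)(u'-u).
\tag{14}
$$
By Lemma 1(a), we may take $u_0=M$. For a finite word $a_0,\dots,a_{L-1}$, define
$$
D=\sum_{i<L}\bigl[g(a_i)(1+u_i)-\lambda a_i\bigr]+Mu_L .
$$
All entries are now stable, so $u_L$ is uniformly bounded. To prove $\Delta_D\ge\lambda$, it suffices to bound $D$ below uniformly over all words.

The contribution to $D$ of the suffix starting at position $i$ is affine in $u_i$. Its slope $v_i$ obeys
$$
v_L=M,\qquad v_i=g(a_i)+\rho(a_i)v_{i+1}.
$$
Both recursions preserve $[M,\infty)$.

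Consider one block, with entering state $u$ and with slope $v$ for the suffix after it. If its length is $n>N$, its presence adds $g(n)(1+u+v)-\lambda n-uv$ to $D$. On $[N,\infty)$, this expression has derivative at least $e^{2N}-U>0$. We may therefore shorten all such blocks to $N$.

### 2) Removing intermediate lengths

By (14), inserting $k$ copies of a length $n\le N$ at a position with parameters $u,v$ adds
$$
I_k(n)=k\delta n-\bigl[1-(1-q(n))^k\bigr](\mu(n)-u)(\mu(n)-v)
$$
to $D$. Take a block with $\ell<n<N$, and write $\mu=\mu(n)$. If $I_1(n)\ge0$, delete it. Otherwise $(\mu-u)(\mu-v)>0$, which leaves two cases.

*Case $\mu<\min\{u,v\}$.* The function $I_1(n')/n'$ decreases on $[n,N]$. Hence $I_1(N)\le(N/n)I_1(n)<I_1(n)$. Replace the block by one of length $N$.

*Case $\mu>\max\{u,v\}$.* Put $d=\mu(\ell)-\mu$ and
$$
b(n)=\frac n{q(n)}=\frac{\mu(n)(1+\mu(n))}U .
$$
Then $b(\ell)/b(n)\le(1+d/\mu)^2$. Convexity of $\mu$ gives $d/(\mu-M)\ge(n-\ell)/(N-n)$. Using also $M/N\ge g(n)/n$, we obtain
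$$
\Bigl(1+\frac d{\mu-M}\Bigr)^2-\Bigl(1+\frac d\mu\Bigr)^2
\ge\frac{2dM}{\mu(\mu-M)}
\ge\frac{(n-\ell)M}{\mu N}
\ge\frac{n-\ell}{b(n)} .
$$
Since $M\le u,v<\mu$, it follows that
$$
\frac{(\mu(\ell)-u)(\mu(\ell)-v)}{(\mu-u)(\mu-v)}
\ge\Bigl(1+\frac d{\mu-M}\Bigr)^2
\ge\frac{b(\ell)+n-\ell}{b(n)} .
\tag{15}
$$

Write $n/\ell=k+f$ with an integer $k\ge1$ and $0\le f<1$, and put $p=q(\ell)$. We have
$$
(1-p)^{k-1}(1-fp)\le e^{-(n/\ell-1)p}\le\frac1{1+(n/\ell-1)p},
$$
and therefore
$$
1-(1-p)^k(1-fp)\ge\frac n{b(\ell)+n-\ell}.
\tag{16}
$$
Combining (15) and (16) gives
$$
\begin{aligned}
(1-f)I_k(\ell)+fI_{k+1}(\ell)
&=\delta n-\bigl[1-(1-p)^k(1-fp)\bigr](\mu(\ell)-u)(\mu(\ell)-v)\\
&\le I_1(n).
\end{aligned}
$$
So the block can be replaced by either $k$ or $k+1$ blocks of length $\ell$ without increasing $D$.

Each operation removes one intermediate block and creates none. After finitely many operations, only the lengths $\ell$ and $N$ remain.

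### 3) Words with two lengths

For such a word, summing (14) gives
$$
D=M^2+\delta\sum_ia_i-(\mu(\ell)-M)\sum_{i:\,a_i=\ell}(u_{i+1}-u_i).
$$
A maximal run of $k$ short blocks raises the state by at most $(\mu(\ell)-M)[1-(1-q(\ell))^k]$. By the definition of $\delta$, it contributes at most $\delta(N+k\ell)$ to the subtracted term. Every run except possibly the last is followed by a long block. Thus $D\ge M^2-\delta N$, which proves $\Delta_D\ge\Phi(U,\ell)$.

For the codebook and periodic schedule in the theorem, both constant schedules cost $U$. Every run after the first starts at $u=M$, so the estimate for each such period is an equality. This proves (5).

### 4) The limit $\ell\downarrow0$

The class of admissible codebooks grows as $\ell$ decreases. The overall infimum is therefore $\lim_{\ell\downarrow0}\Phi(U,\ell)$.

We have $\mu(\ell)\to U-1$ and $q(\ell)/\ell\to1/(U-1)$. With $\sigma=k\ell$, the fraction in (5) converges, uniformly for bounded $\sigma$, to
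$$
(U-e^N)^2\,\frac{1-e^{-\sigma/(U-1)}}{N+\sigma}.
$$
For large $\sigma$, the fraction is $O(1/\sigma)$ uniformly in $\ell$. Hence the maxima converge.

With $w=e^{\sigma/(U-1)}$, the unique positive stationary point satisfies $w-1-\ln w=N/(U-1)$. The value there is $(U-e^N)^2/((U-1)w)$, which proves (6).

As $U\to\infty$, we have $N\sim\frac12\ln U$, $e^N\sim\sqrt{NU}$ and $w-1\sim\sqrt{2N/U}$. Consequently,
$$
\Phi(U)\sim2e^N+U(w-1)\sim(2+\sqrt2)\sqrt{NU}\sim(1+\sqrt2)\sqrt{U\ln U}.\qquad∎
$$
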